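# Resolution of Variational Inequalities with Lipschitz Operators Monotone on Spheres, and Its Optimal Complexity on Hilbert Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities on closed convex sets which contain the origin and lie in the ball of radius $R$ about it. The operator is strongly $h$-hypomonotone with $h$ arbitrarily large, or merely monotone on each sphere centered at the origin (the case $h=\infty$). For $L$-Lipschitz operators in Hilbert spaces and small $\varepsilon$, we give an algorithm which reaches residual $\varepsilon$ after a number of operator evaluations of order
$$\frac{LR}{\varepsilon}\left(1+\min\left\{\sqrt{\frac{hR}{\varepsilon}},\ \frac{LR}{\varepsilon}\right\}\right).$$
On balls of sufficiently large dimension we prove that this order is optimal for every $h\in[0,\infty]$, even among randomized algorithms. In smooth uniformly convex Banach spaces we show that the Tikhonov-Browder regularized problem is solvable, and that its solution set can be approached strongly using inexact operator values, for every positive regularization parameter. This last result applies to bounded, demiclosed, convex valued, strongly hypomonotone operators.

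**Mathematics Subject Classification (2020):** Primary 47J20, 65K15; Secondary 47J06, 47H14, 90C60.

**Key words:** Strongly hypomonotone operator, Variational inequality, Regularization method, Moving penalty, Iterative algorithm, Oracle complexity.

## 1 Introduction

Let $X$ be a real, smooth, uniformly convex Banach space with normalized duality mapping $J$. Let $B_R=\{x:\|x\|\le R\}$ and let $\Omega$ be a closed convex set with $0\in\Omega\subseteq B_R$. Given $A:\Omega\to2^{X^*}$, we look for $x\in\Omega$ such that, for some $\xi\in Ax$,
$$\langle \xi,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{1}$$
A right hand side, if present, is absorbed in $A$. For single valued $A$ we measure the accuracy of a point $x\in\Omega$ by
$$\operatorname{gap}(x)=\sup_{y\in\Omega}\langle Ax,x-y\rangle,\qquad \operatorname{res}(x)=\operatorname{dist}(0,Ax+N_\Omega x),$$
where $N_\Omega$ is the normal cone operator. The residual is the more demanding measure, since $\operatorname{gap}(x)\le2R\operatorname{res}(x)$.

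Alber, Butnariu and Ryazantseva [3] call an operator *strongly $h$-hypomonotone* when
$$\langle Ax-Ay,x-y\rangle\ge-h(\|x\|-\|y\|)^2,\quad\forall x,y\in\Omega. \tag{2}$$
They use such operators as approximations of a monotone one in the Tikhonov-Browder regularized problem
$$\langle (A+\alpha J)x,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{3}$$
Their analysis needs $\alpha>h$, which makes $A+\alpha J$ monotone. For a fixed operator satisfying (2), this guarantees only a residual of order $hR$. We ask *whether the problem can be solved below that threshold, and at what cost.*

We say that $A$ is *monotone on spheres* if $\langle Ax-Ay,x-y\rangle\ge0$ whenever $x,y\in\Omega$ and $\|x\|=\|y\|$. We regard this as the case $h=\infty$ of (2). For $h\in[0,\infty]$, let $\mathcal H(L,h)$ be the class of single valued, $L$-Lipschitz operators satisfying (2).

These classes differ substantially from the monotone one. In a Hilbert space,
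$$\langle ax-a'y,x-y\rangle=\tfrac{a+a'}2\|x-y\|^2+\tfrac{a-a'}2\left(\|x\|^2-\|y\|^2\right). \tag{4}$$
Hence the Kirchhoff type operator $Ax=a(\|x\|)x-f$ satisfies (2) with finite $h$ for every Lipschitz function $a\ge0$. Suppose that $\Omega=B_R$ and that $ta(t)-\|f\|$ has two simple zeros in $(0,R)$. Inspection of the ray through $f$ shows that the weak Minty condition $\langle Ax,x-x^*\rangle\ge-\rho\|Ax\|^2$ then fails for every $x^*$ and every $\rho$.

Exact solutions may also be absent. The variant $Tx=(1-\|x\|,x_1,x_2,\dots)$ of Kakutani's map [14] sends the unit ball of $\ell_2$ into itself and has no fixed point. Thus (1) has no solution for $A=I-T$, although this operator satisfies (2) with $h=1/2$. The appropriate goal is therefore a small residual.

Our main result determines the cost of reaching it. Put
$$\mathcal N(\varepsilon)=\frac{LR}{\varepsilon}\left(1+\min\left\{\sqrt{\frac{hR}{\varepsilon}},\ \frac{LR}{\varepsilon}\right\}\right). \tag{5}$$
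If $X$ is a Hilbert space, $A\in\mathcal H(L,h)$ and $\varepsilon\le LR$, then $O(\mathcal N(\varepsilon))$ exact evaluations of $A$ suffice to obtain $\operatorname{res}(x)\le\varepsilon$ (see Theorem 4.1). If $\Omega=B_R$, the ratio $\varepsilon/(LR)$ is small and the dimension is large, then every randomized algorithm needs this many evaluations, up to an absolute constant, even to obtain $\operatorname{gap}(x)\le2R\varepsilon$ (see Theorem 5.1). So the optimal dimension-free order is $\varepsilon^{-3/2}$ for fixed $0<h<\infty$, and $\varepsilon^{-2}$ for operators monotone on spheres. The case $h=0$ gives the known order $\varepsilon^{-1}$ – see [10], [18], [8].

The restriction $\alpha>h$ can be removed in Banach spaces too (see Theorem 2.1), under the following assumptions:

(**A1**) The operator $A$ is demiclosed, its values are nonempty and convex, and $\|\xi\|_*\le M$ for all $\xi$ in its range.

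(**A2**) The function
$$\kappa(t)=\sup\left\{\langle\xi-\xi',x'-x\rangle:\ \xi\in Ax,\ \xi'\in Ax',\ \big|\|x\|-\|x'\|\big|\le t\right\}$$
tends to zero as $t\to0^+$.

Condition (2) with finite $h$ gives $\kappa(t)\le ht^2$. In this generality we claim no optimal rate. Unlike [3], we keep the constraint set fixed and bounded.

Some structure is indispensable for results of this kind. Every Lipschitz operator is hypomonotone in the ordinary sense, with $\|x-y\|^2$ on the right of (2). Yet on an infinite dimensional ball its gap can be bounded away from zero [6], and in finite dimensions the general problem has exponential cost [13]. Known tractable classes include comonotone operators [8] and operators satisfying a Minty or weak Minty condition [4], [11]. On the Euclidean ball affine problems are tractable, while quadratic ones are PPAD-complete [5]. None of these positive results covers the Kirchhoff example above. Rank-one games are solved by bisection on a scalar parameter [1]. Theorem 5.1 shows that no comparably cheap bisection on the radius exists for our classes.

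Several of our tools come from earlier work. Section 2 runs copies of the projection iteration of [3] and couples them by a fixed point, a device from regret minimization [12], [19]. The extragradient step of Section 4 is of the type used in [8]. Restoring monotonicity by a penalty recalls Rockafellar's elicitation [16]. Section 5 uses the chain method of [15] in the randomized form of [17], [9]. The new ingredients are a penalty whose level moves until the penalty switches itself off, and a family of hard operators built on (4).

## 2 Operator Regularization Below the Monotonicity Threshold

Put $D(y,z)=\frac12\|y\|^2-\langle Jz,y\rangle+\frac12\|z\|^2$, and let $\Gamma_\Omega\xi$ be the minimizer over $\Omega$ of $\frac12\|u\|^2-\langle\xi,u\rangle$. By uniform convexity (see [2]), there is a function $\nu:(0,\infty)\to(0,\infty)$ such that
$$y,z\in B_R,\ \ \|y-z\|\ge t\ \Longrightarrow\ D(y,z)\ge\nu(t). \tag{6}$$
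If the modulus of convexity of $X$ has power type $q$, one can take for $\nu(t)$ a constant multiple of $t^q$.

**ALGORITHM I**

**Step 0 (Initialization).** Given $\alpha,\sigma>0$ and an integer $m\ge1$, put
$$G=M+\alpha R+\frac\sigma R,\qquad\gamma=\frac{\nu(\sigma/G)}{2GR},\qquad N=\left\lceil\frac{(m+1)R^2}{2\gamma\sigma}\right\rceil .$$
For $0\le j\le m$ put $z_j^0=0$ and $\varphi_j(t)=(1-|mt/R-j|)_+$.

**Step 1 (Iteration).** For $n=0,\dots,N-1$, find $t_n\in[0,R]$ such that $x^n=\sum_j\varphi_j(t_n)z_j^n$ has norm $t_n$. Take any $\chi^n$ within distance $\sigma/R$ of an element $\zeta^n\in(A+\alpha J)x^n$, and compute
$$z_j^{n+1}=\Gamma_\Omega\left[Jz_j^n-\gamma\varphi_j(t_n)\chi^n\right],\quad0\le j\le m.$$

**Step 2 (Output).** Among the indices with $\Phi_j:=\sum_n\varphi_j(t_n)>0$, choose one minimizing
$$\Phi_j^{-1}\sup_{y\in\Omega}\sum_n\varphi_j(t_n)\langle\chi^n,x^n-y\rangle,$$
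and return $\bar x=\Phi_j^{-1}\sum_n\varphi_j(t_n)x^n$.

The functions $\varphi_j$ sum to one on $[0,R]$, so $t_n$ exists by the intermediate value theorem. Finding it requires no evaluation of $A$.

**Theorem 2.1.** *Suppose that* (**A1**) *and* (**A2**) *hold.*

(i) *For every $\alpha>0$, problem* (3) *has a solution. If $\bar x^k$ are outputs of Algorithm I with this $\alpha$ and with $\sigma_k\to0$, $m_k\to\infty$, then $\{\bar x^k\}$ is relatively compact in norm and all its strong accumulation points solve* (3).

(ii) *If $A\in\mathcal H(L,\infty)$ and $\varepsilon>0$, then parameters depending only on $\varepsilon,L,R,M,\nu$ give $\operatorname{gap}(\bar x)\le2R\varepsilon$. If the modulus of convexity has power type, the number $N$ of evaluations can be taken polynomial in $1/\varepsilon$.*

The proof rests on three lemmas. The first shows that (**A2**) is automatic in case (ii), with $\kappa(t)\le6LRt$.

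**Lemma 2.1.** *If $A\in\mathcal H(L,\infty)$, then*
$$\langle Ax-Ay,x-y\rangle\ge-3L\,\big|\|x\|-\|y\|\big|\,\|x-y\|,\quad\forall x,y\in\Omega.$$

**Proof.** We may assume that $\|x\|>\|y\|$. The point $x'=\|y\|x/\|x\|$ belongs to $\Omega$. It satisfies $\|x-x'\|=\|x\|-\|y\|$ and $\|x'-y\|\le2\|x-y\|$. Write
$$\langle Ax-Ay,x-y\rangle=\langle Ax-Ax',x-y\rangle+\langle Ax'-Ay,x-x'\rangle+\langle Ax'-Ay,x'-y\rangle .$$
The last term is nonnegative, and the Lipschitz condition bounds the other two. □

For the index $j$ chosen in Step 2, let $(\mathbf x,\boldsymbol\zeta)$ be the random pair obtained by selecting $(x^n,\zeta^n)$ with probability $\varphi_j(t_n)/\Phi_j$. Then $\mathbb E\mathbf x=\bar x$, and $\|\mathbf x\|$ is within $R/m$ of the number $jR/m$, which we call the *level* of the run.

**Lemma 2.2.** *For every $y\in\Omega$ we have $\mathbb E\langle\boldsymbol\zeta,\mathbf x-y\rangle\le4\sigma$.*

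**Proof.** Fix any $j$ and $n$, and write $z=z_j^n$, $z^+=z_j^{n+1}$, $\varphi=\varphi_j(t_n)$. The optimality condition for $z^+$ gives
$$\gamma\varphi\langle\chi^n,z^+-y\rangle\le\langle Jz^+-Jz,y-z^+\rangle=D(y,z)-D(y,z^+)-D(z^+,z).$$
The quantity $\gamma\varphi G\|z-z^+\|-D(z^+,z)$ is at most $\gamma\varphi\sigma$ if $\|z-z^+\|<\sigma/G$. Otherwise it is nonpositive, by (6) and the choice of $\gamma$. Since $\|\chi^n\|_*\le G$, it follows that
$$\varphi\langle\chi^n,z-y\rangle\le\gamma^{-1}\left[D(y,z)-D(y,z^+)\right]+\varphi\sigma .$$
Use this with a separate $y_j\in\Omega$ for each $j$, and sum. By the definition of $x^n$,
$$\sum_{j,n}\varphi_j(t_n)\langle\chi^n,x^n-y_j\rangle=\sum_{j,n}\varphi_j(t_n)\langle\chi^n,z_j^n-y_j\rangle\le\frac{(m+1)R^2}{2\gamma}+N\sigma\le2N\sigma .$$
As $\sum_j\Phi_j=N$, the minimum in Step 2 is at most $2\sigma$. Replacing $\chi^n$ by $\zeta^n$ adds at most $2\sigma$. □

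**Lemma 2.3.** *Let $(\mathbf x,\boldsymbol\zeta)$ and $(\mathbf x',\boldsymbol\zeta')$ be independent pairs associated with two runs, possibly identical, which use the same $\alpha$ and tolerances $\sigma,\sigma'$. If $\big|\|\mathbf x\|-\|\mathbf x'\|\big|\le t$ almost surely, then*
$$\mathbb E\|\mathbf x-\mathbf x'\|\le s+\frac{R\,(4\sigma+4\sigma'+\kappa(t))}{\alpha\nu(s)},\quad\forall s>0.$$

**Proof.** Independence and Lemma 2.2 give $\mathbb E\langle\boldsymbol\zeta-\boldsymbol\zeta',\mathbf x-\mathbf x'\rangle\le4\sigma+4\sigma'$. Hence
$$\alpha\,\mathbb E\langle J\mathbf x-J\mathbf x',\mathbf x-\mathbf x'\rangle\le4\sigma+4\sigma'+\kappa(t).$$
The random variable on the left equals $D(\mathbf x,\mathbf x')+D(\mathbf x',\mathbf x)$. It is nonnegative, and it is at least $2\nu(s)$ when $\|\mathbf x-\mathbf x'\|\ge s$. Markov's inequality and the bound $\|\mathbf x-\mathbf x'\|\le2R$ give the result. □

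**Proof of Theorem 2.1.** (i) From any subsequence of runs extract one whose levels converge. Lemma 2.3, applied to two runs, shows that the outputs form a Cauchy sequence, with limit $x^*\in\Omega$. Applied to two copies of one run, it gives $\mathbb E\|\mathbf x_k-\bar x^k\|\to0$. Thus $\mathbb E\|\mathbf x_k-x^*\|\to0$. After a further extraction, $\mathbb E\boldsymbol\zeta_k$ converges weakly to some $\zeta^*$.

The operator $A+\alpha J$ is bounded and demiclosed. So, for each $v\in X$, the function $\phi_v(x)=\sup\langle(A+\alpha J)x,v\rangle$ is bounded and upper semicontinuous. Therefore
$$\langle\zeta^*,v\rangle\le\limsup_k\mathbb E\phi_v(\mathbf x_k)\le\phi_v(x^*).$$
The set $(A+\alpha J)x^*$ is closed and convex, so it contains $\zeta^*$. Passing to the limit in Lemma 2.2 gives $\langle\zeta^*,x^*-y\rangle\le0$ for all $y\in\Omega$.

(ii) For $y\in\Omega$, Lemma 2.2 gives
$$\langle A\bar x,\bar x-y\rangle=\mathbb E\langle A\bar x,\mathbf x-y\rangle\le4\sigma+\alpha R^2+2LR\,\mathbb E\|\mathbf x-\bar x\|.$$
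By Lemmas 2.1 and 2.3, with $t=2R/m$,
$$\operatorname{gap}(\bar x)\le\alpha R^2+2LRs+4\sigma+\frac{2LR^2\,(8\sigma+12LR^2/m)}{\alpha\nu(s)} .$$
Take $\alpha=\varepsilon/(2R)$ and $s=\varepsilon/(4L)$. Then choose $\sigma$ and $m$ so that the last two terms sum to at most $R\varepsilon$. If $\nu$ is a multiple of a power, then $1/\sigma$, $m$ and $N$ can all be taken polynomial in $1/\varepsilon$. □

## 3 A Proximity Theorem

From now on $X$ is a Hilbert space. In this section and the next one, any continuous convex function may take the place of the norm in (2). We assume:

(**A3**) The operator $A:\Omega\to X$ is $L$-Lipschitz. The function $g:X\to\mathbb R$ is continuous and convex, and $0\le g\le V$ on $\Omega$, where $V>0$. The numbers $\alpha\in(0,L]$ and $h\in[0,\infty)$ satisfy
$$\langle Ax-Ay,x-y\rangle\ge-\tfrac\alpha2\|x-y\|^2-h\,(g(x)-g(y))^2,\quad\forall x,y\in\Omega.$$

For $\beta\ge\alpha$ and $r\in\mathbb R$ define the convex function
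$$\Psi_{\beta,r}(x)=\tfrac\beta2\|x\|^2+h\,(g(x)-r)_+^2\quad(x\in\Omega),$$
extended by $+\infty$ outside $\Omega$. Its subdifferential is
$$\partial\Psi_{\beta,r}(x)=\beta x+2h\,(g(x)-r)_+\,\partial g(x)+N_\Omega x. \tag{7}$$
The next result says that the penalty restores monotonicity wherever it is active. It also says that moving the level $r$ costs only the *square* of the displacement, which is the source of the exponent $3/2$.

**Theorem 3.1.** *Assume* (**A3**). *Let $u\in Ax+\partial\Psi_{\beta,r}(x)$ and $u'\in Ax'+\partial\Psi_{\beta,r'}(x')$. Then*
$$\langle u-u',x-x'\rangle\ge-L\|x-x'\|^2-h(r-r')^2. \tag{8}$$
*If, in addition, $g(x)\ge r$ and $g(x')\ge r'$, then*
$$\langle u-u',x-x'\rangle\ge\tfrac\beta2\|x-x'\|^2-h(r-r')^2. \tag{9}$$

**Proof.** Put $\ell=(g(x)-r)_+$, $\ell'=(g(x')-r')_+$, $G=g(x)-g(x')$ and $\varrho=r-r'$. For $p\in\partial g(x)$ and $p'\in\partial g(x')$, convexity gives $\langle p,x-x'\rangle\ge G\ge\langle p',x-x'\rangle$. Since $\ell,\ell'\ge0$ and $N_\Omega$ is monotone, (7) yields
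$$\langle u-u',x-x'\rangle\ge\langle Ax-Ax',x-x'\rangle+\beta\|x-x'\|^2+2h(\ell-\ell')G .$$
The positive part is nondecreasing and nonexpansive, so $(\ell-\ell')(G-\varrho)\ge(\ell-\ell')^2$. Hence $(\ell-\ell')G\ge-\varrho^2/4$, and the Lipschitz condition gives (8).

Under the additional hypothesis we have $\ell-\ell'=G-\varrho$. Then (9) follows from (**A3**), from $\beta\ge\alpha$, and from the identity
$$2(G-\varrho)G-G^2=(G-\varrho)^2-\varrho^2. \qquad\square$$

## 4 An Iterative Algorithm with a Moving Penalty

The algorithm first lowers the regularization parameter to $\alpha$. It then raises the level $r$ through $[0,V]$, and stops as soon as the penalty is inactive at the current point. We write $P_\Omega$ for the metric projection onto $\Omega$.

**ALGORITHM II**

**Step 0 (Initialization).** Put
$$\eta=\frac1{4L},\qquad n_0=\left\lceil\frac{64L}\alpha\right\rceil,\qquad n_1=1+\left\lfloor\frac{LV\sqrt h}{R\alpha^{3/2}}\right\rfloor,\qquad\Delta=\frac V{n_1},$$
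$$\beta_n=\max\left\{\alpha,\frac{64L}{n+64}\right\},\qquad r_n=(n-n_0)\Delta,\qquad\Pi_n=(I+\eta\,\partial\Psi_{\beta_n,r_n})^{-1}.$$
Compute $x^0=\Pi_0(-\eta A0)$ and $w^0=-x^0/\eta-A0+Ax^0$, and set $n=0$.

**Step 1 (Iteration).** Compute
$$\begin{aligned}
u^n&=w^n-(\beta_n-\beta_{n+1})x^n, & y^n&=P_\Omega(x^n-\eta u^n),\\
x^{n+1}&=\Pi_{n+1}(x^n-\eta Ay^n),\quad & w^{n+1}&=(x^n-x^{n+1})/\eta-Ay^n+Ax^{n+1}.
\end{aligned}$$

**Step 2 (Loop).** If $g(x^{n+1})<r_{n+1}$, return $x^{n+1}$. Otherwise increase $n$ by one and repeat Step 1.

The maps $\Pi_n$ do not involve $A$. When $\Omega=B_R$ and $g$ is the norm, each is a radial rescaling, found by minimizing a piecewise quadratic function of one variable.

**Theorem 4.1.** (i) *Under* (**A3**), *Algorithm II returns a point $x\in\Omega$ with $\operatorname{res}(x)\le69\alpha R$. The number of evaluations of $A$ is at most*
$$8+\frac{128L}\alpha+\frac{2LV\sqrt h}{R\alpha^{3/2}}. \tag{10}$$

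(ii) *There is an absolute constant $C$ with the following property. If $h\in[0,\infty]$, $A\in\mathcal H(L,h)$ and $0<\varepsilon\le LR$, then Algorithm II, with suitable parameters, returns a point with $\operatorname{res}(x)\le\varepsilon$ after at most $C\mathcal N(\varepsilon)$ evaluations.*

We prepare the proof with two lemmas. By construction,
$$w^n\in Ax^n+\partial\Psi_{\beta_n,r_n}(x^n),\qquad u^n\in Ax^n+\partial\Psi_{\beta_{n+1},r_n}(x^n). \tag{11}$$
The choice of $n_1$ ensures that
$$E:=h\Delta^2/\eta\le4\alpha^3R^2/L\le4\alpha^2R^2. \tag{12}$$

**Lemma 4.1.** *At every iteration, $\|w^{n+1}\|\le4\|u^n\|+2\sqrt E$. If $g(x^n)\ge r_n$ and $g(x^{n+1})\ge r_{n+1}$, then*
$$\|w^{n+1}\|^2\le\left(1-\frac{\beta_{n+1}}{8L}\right)\|u^n\|^2+2E. \tag{13}$$

**Proof.** Write $u=u^n$, $w=w^{n+1}$, $\beta=\beta_{n+1}$ and $v=(x^n-x^{n+1})/\eta$. Since $x^{n+1}\in\Omega$ and $P_\Omega$ is nonexpansive,
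$$\|w-v\|\le L\|x^{n+1}-y^n\|\le L\|x^{n+1}-x^n+\eta u\|=\tfrac14\|u-v\|. \tag{14}$$
From (14), (11) and (8) we get
$$\tfrac34\|v\|^2-\tfrac54\|u\|\|v\|\le\langle w-u,v\rangle\le\tfrac14\|v\|^2+E.$$
Hence $\|v\|\le\frac52\|u\|+\sqrt{2E}$. By (14), $\|w\|\le\frac54\|v\|+\frac14\|u\|$, and the first assertion follows.

Under the additional hypothesis, (9) gives $2\langle w-u,v\rangle\le-\beta\eta\|v\|^2+2E$. Therefore
$$\begin{aligned}\|w\|^2-\|u\|^2&=2\langle w-u,v\rangle+\|w-v\|^2-\|u-v\|^2\\&\le-\beta\eta\|v\|^2-\tfrac{15}{16}\|u-v\|^2+2E.\end{aligned}$$
Since $\beta\eta\le\frac14$ and $\|v\|^2+\|u-v\|^2\ge\frac12\|u\|^2$, this implies (13). □

Let $N$ be the first index with $g(x^N)<r_N$. Because $0\le g\le V$ on $\Omega$, we have
$$n_0<N\le n_0+n_1+1. \tag{15}$$

**Lemma 4.2.** *For $0\le n<N$ we have $\|w^n\|\le16\beta_nR$.*

**Proof.** For $n=0$ we have $\|w^0\|\le5LR$ and $\beta_0=L$. Suppose that the bound holds for $n$ and that $n+1<N$. Write $\beta=\beta_{n+1}$. From $0\le1/\beta-1/\beta_n\le1/(64L)$ and $\beta_n\le L$ we obtain $\beta_n\le\frac{65}{64}\beta$, and then $17(\beta_n-\beta)\le\beta^2/(2L)$. Thus
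$$\|u^n\|\le16\beta R+17(\beta_n-\beta)R\le16\beta R\left(1+\frac\beta{32L}\right).$$
Moreover,
$$\left(1-\frac\beta{8L}\right)\left(1+\frac\beta{32L}\right)^2\le e^{-\beta/(16L)}\le1-\frac\beta{32L}.$$
By (13) and (12),
$$\|w^{n+1}\|^2\le256\beta^2R^2-8\beta^3R^2/L+8\alpha^3R^2/L\le256\beta^2R^2. \qquad\square$$

**Proof of Theorem 4.1.** (i) By (15), $\beta_{N-1}=\beta_N=\alpha$, so $u^{N-1}=w^{N-1}$. Lemma 4.2, the first assertion of Lemma 4.1 and (12) give $\|w^N\|\le68\alpha R$. Since $g(x^N)<r_N$, relations (7) and (11) show that
$$w^N-\alpha x^N\in Ax^N+N_\Omega x^N.$$
Hence $\operatorname{res}(x^N)\le69\alpha R$. The algorithm uses $2N+2$ evaluations, and (15) gives (10).

(ii) Take $g=\|\cdot\|$, $V=R$ and $\alpha=\varepsilon/(69R)$. By Lemma 2.1,
$$\langle Ax-Ay,x-y\rangle\ge-\frac\alpha2\|x-y\|^2-\frac{9L^2}{2\alpha}(\|x\|-\|y\|)^2 .$$
So (**A3**) holds with $\min\{h,9L^2/(2\alpha)\}$ in place of $h$. Substituting this value in (10) gives the bound. □

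## 5 Optimality of the Algorithm

In this section $\Omega=B_R$. An *algorithm with $N$ evaluations* produces points $x_1,\dots,x_{N+1}\in\Omega$, the last being its output. Each $x_t$ is a measurable function of a random seed and of $Ax_1,\dots,Ax_{t-1}$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $h\in[0,\infty]$ and $0<\varepsilon\le cLR$, and let $X$ be a Hilbert space of dimension at least $C(LR/\varepsilon)^8$, possibly infinite. For every algorithm with at most $c\,\mathcal N(\varepsilon)$ evaluations there is $A\in\mathcal H(L,h)$ for which the output satisfies $\operatorname{gap}(x_{N+1})>2R\varepsilon$ with probability at least $2/3$.*

We construct the hard operators on the unit ball and establish their properties in three lemmas. The idea comes from (4): on a sphere, a damping term $a(x)x$ with $a\ge0$ is monotone however $a$ varies. We use strong damping to compensate for a source term which is switched on only at points whose coordinates along certain hidden vectors are large enough. No attempt is made to optimize constants.

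Put
$$b_0=2e^{10},\qquad\tau=e^{-20b_0},\qquad a_0=2b_0/\tau .$$
Fix integers $n\ge1$ and $0\le m\le n$. Let $K=(m+4)n$ and $\delta=\tau/(2n\sqrt K)$, and let $u_1,\dots,u_K$ be orthonormal. Define the shift and the thresholding map
$$Sx=\sum_{i<K}\langle x,u_i\rangle u_{i+1},\qquad\Sigma x=\sum_{i\le K}\psi(\langle x,u_i\rangle)u_i,$$
where $\psi(t)=\operatorname{sgn}(t)(|t|-\delta)_+$. Both are nonexpansive and vanish at $0$. For $0\le j\le m+3$ and $s\in[0,m]$ put
$$\chi_j=\frac1{\sqrt n}\sum_{i=jn+1}^{(j+1)n}u_i,\qquad p_s=\sum_{j=0}^m(1-|s-j|)_+\chi_j,\qquad q_s=\sum_{j=0}^m(1-|s-j|)_+\chi_{j+3}.$$
The curves $p_s$ and $q_s$ lie in $B_1$ and are $\sqrt2$-Lipschitz. With $\theta(t)=\min\{1,t_+\}$, define for $x\in B_1$
$$\begin{aligned}
s(x)&=m\,(2\|x\|-1)_+, & z(x)&=\langle\Sigma x,q_{s(x)}\rangle+2\,(1-s(x))_+,\\
a(x)&=1+a_0\,\theta(2-z(x)/\tau),\quad & b(x)&=b_0\,\theta(z(x)/\tau),
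\end{aligned}$$
and
$$Qx=a(x)x-b(x)p_{s(x)},\qquad Fx=x-S\Sigma x+\tfrac1nQx. \tag{16}$$
Thus $b=0$ where $z\le0$ and $b=b_0$ where $z\ge\tau$. Also, $a=1+a_0$ where $z\le\tau$ and $a=1$ where $z\ge2\tau$. If $s(x)=0$, then $z(x)\ge1$.

**Lemma 5.1.** *There is an absolute constant $C_1\ge1$ such that $F\in\mathcal H(C_1,C_1m^2/n)$.*

**Proof.** The operator $I-S\Sigma$ is monotone and $2$-Lipschitz. If $m=0$, then $Qx=x-b_0\chi_0$ and the claim is clear. Let $m\ge1$. Write $d=\|x-y\|$ and $\rho=\big|\|x\|-\|y\|\big|\le d$. Then $|s(x)-s(y)|\le2m\rho$, and hence
$$|z(x)-z(y)|\le d+7m\rho\le8md,\qquad\|p_{s(x)}-p_{s(y)}\|\le3m\rho .$$
So the Lipschitz constant of $Q$ is at most an absolute multiple of $m$. Since $m\le n$, that of $F$ is bounded by an absolute constant.

By (4),
$$\langle Qx-Qy,x-y\rangle\ge\frac{a(x)+a(y)}2d^2-|b(x)-b(y)|\,d-\left(\frac{8a_0}\tau+3b_0\right)m\rho d .$$
If $b(x)=b(y)$, the first two terms sum to at least $d^2$. Otherwise one of $z(x),z(y)$ is less than $\tau$, and so
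$$\frac{a(x)+a(y)}2\ge1+\frac{a_0}2,\qquad|b(x)-b(y)|\le\frac{a_0}2(d+7m\rho).$$
In both cases, for an absolute constant $C_2$,
$$\langle Qx-Qy,x-y\rangle\ge d^2-C_2m\rho d\ge-\tfrac14C_2^2m^2\rho^2 .$$
Division by $n$ completes the proof. □

Let $\pi(x)$ be the largest $i$ with $|\langle x,u_i\rangle|>\delta$, and put $\pi(x)=0$ if there is no such index.

**Lemma 5.2.** *If $x\in B_1$ has gap at most $\tau^2/(2n)$ for the operator $F$, then $\pi(x)>(\lfloor m/2\rfloor+3)n$.*

**Proof.** Write $s,z,a,b$ for the values at $x$, and put $\lambda=n\|Fx\|$. On the unit ball the gap equals $\langle Fx,x\rangle+\|Fx\|$. The hypothesis therefore gives
$$\|nFx+\lambda x\|^2\le2\lambda\left(n\langle Fx,x\rangle+\lambda\right)\le\lambda\tau^2,\qquad\lambda(1-\|x\|)\le\tau^2/2. \tag{17}$$
Put $\mu=a+\lambda\ge1+\lambda$. By (16),
$$\left(n(I-S)+\mu I\right)x=bp_s+(nFx+\lambda x)+n(S\Sigma x-Sx).$$
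The operator on the left has the inverse
$$W=\frac1{n+\mu}\sum_{l\ge0}\left(\frac n{n+\mu}\right)^lS^l,\qquad\|W\|\le\frac1\mu .$$
Since $\|S\Sigma x-Sx\|\le\delta\sqrt K$, we obtain
$$\|x-bWp_s\|\le\frac{\tau\sqrt\lambda}{1+\lambda}+n\delta\sqrt K\le\tau. \tag{18}$$

For $0\le l<5n$ and $i+l\le K$ we have
$$\langle Wu_i,u_{i+l}\rangle=n^{-1}(1+\mu/n)^{-l-1}\ge n^{-1}e^{-5\mu}.$$
Thus $\langle W\chi_j,\chi_{j'}\rangle\ge e^{-5\mu}$ whenever $2\le j'-j\le4$, and so $\langle Wp_s,q_s\rangle\ge e^{-5\mu}$. Combining this with (18) and with $|\langle\Sigma x-x,q_s\rangle|\le\delta\sqrt K\le\tau$, we get
$$\langle\Sigma x,q_s\rangle\ge be^{-5\mu}-2\tau. \tag{19}$$

Suppose that $\|x\|>1/2$. By (18), $1/2<b_0/\mu+\tau$, so $\mu\le4b_0<1+a_0$. Hence $a<1+a_0$, which forces $z>\tau$ and $b=b_0$. Now (19) shows that
$$\|x\|>\tfrac12\ \Longrightarrow\ z\ge\langle\Sigma x,q_s\rangle\ge(b_0-2)\tau\ge2\tau. \tag{20}$$
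If instead $\|x\|\le1/2$, then $s=0$ and $z\ge1$. In either case $a=1$ and $b=b_0$, so $\mu=1+\lambda$.

If $\lambda\le1$, then (19) gives $1\ge b_0e^{-10}-2\tau=2-2\tau$, which is false. Hence $\lambda>1$, and (17) gives $\|x\|\ge3/4$. Consequently $s\ge m/2$ and, by (20), $\langle\Sigma x,q_s\rangle>0$. The vector $q_s$ involves only indices greater than $(\lfloor s\rfloor+3)n$, and the lemma follows. □

Let $F_k$ denote the map obtained from the above formulas when $u_i$ is replaced by $0$ for all $i>k$.

**Lemma 5.3.** *If $2n\le k<K$ and $\pi(x)\le k$, then $Fx=F_{k+1}x$.*

**Proof.** We have $\psi(\langle x,u_i\rangle)=0$ for $i>k$. The replacement therefore leaves $\Sigma x$, $S\Sigma x$, $z(x)$, $a(x)$ and $b(x)$ unchanged. It remains to examine $p_s$, where $s=s(x)$, when $b(x)\ne0$. In that case $z(x)>0$. If $s<1$, then $p_s$ involves only indices up to $2n$. If $s\ge1$, then $\langle\Sigma x,q_s\rangle>0$, so $k>(\lfloor s\rfloor+3)n$, whereas $p_s$ involves only indices up to $(\lfloor s\rfloor+2)n$. In both cases $p_s$ is unchanged. □

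**Proof of Theorem 5.1.** First consider the unit ball and an algorithm with $N\le(\lfloor m/2\rfloor+1)n$ evaluations. Let $(u_i)$ be a uniformly random orthonormal system in a fixed subspace of dimension
$$\bar K=K+\lceil3K^2/\delta^2\rceil=O(n^8).$$
Fix the seed, and consider the auxiliary run in which the $t$-th query is answered by $F_{2n+t}x_t$. In this run $x_t$ depends only on $u_1,\dots,u_{2n+t-1}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $\bar K-K$. By Chebyshev's inequality,
$$\mathbb P\left(|\langle x_t,u_i\rangle|>\delta\right)\le\frac1{\delta^2(\bar K-K)}\le\frac1{3K^2},\qquad i\ge2n+t .$$
There are at most $K^2$ pairs $(t,i)$. So, with probability at least $2/3$, we have $\pi(x_t)\le2n+t-1$ for all $t\le N+1$.

On this event, Lemma 5.3 and induction show that the auxiliary run coincides with the run on $F$. Also $\pi(x_{N+1})\le(\lfloor m/2\rfloor+3)n$, so by Lemma 5.2 the output has gap greater than $\tau^2/(2n)$. By Fubini's theorem, there is a fixed system $(u_i)$ for which the output on $F$ has such a gap with probability at least $2/3$ over the seed.

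Now put $c_1=\tau^2/(4C_1)$, assume that $\varepsilon\le c_1LR$, and take
$$n=\left\lfloor\frac{c_1LR}\varepsilon\right\rfloor,\qquad m=\left\lfloor\min\left\{n,\sqrt{hn/L}\right\}\right\rfloor,\qquad Ax=\frac{LR}{C_1}F\!\left(\frac xR\right).$$
By Lemma 5.1, $A\in\mathcal H(L,Lm^2/n)\subseteq\mathcal H(L,h)$. A gap greater than $\tau^2/(2n)$ for $F$ corresponds to a gap greater than $LR^2\tau^2/(2C_1n)\ge2R\varepsilon$ for $A$. Finally, $n\ge c_1LR/(2\varepsilon)$, and so
$$(\lfloor m/2\rfloor+1)\,n\ge\frac n4\left(1+\min\left\{n,\sqrt{hn/L}\right\}\right)\ge c\,\mathcal N(\varepsilon)$$
for an absolute constant $c\in(0,c_1]$. □
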